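# Single-Check and Two-Sided Optimistic Value Iteration for Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic value iteration (OVI) guesses an upper bound on the value of a game and proves it by induction. Its termination theorem for simple stochastic games relies on an analysis of end components and does not bound the number of Bellman updates. We remove this analysis and give such bounds. We allow every reachability game with finitely many states, turn-based or concurrent, with finite or infinite action sets, provided that its Bellman operator can be evaluated exactly. Let $n$ be the number of states and $\gamma$ the least distance between two distinct values.

Our first algorithm checks each guess with *one* update. It certifies precision $\varepsilon$ within $O(\log^2(2/\gamma))$ iterations once the lower bound stays $\varepsilon\gamma^2/16$-close to the value. It also covers single-exit recursive games. Our second algorithm, for games without recursion, guesses *both* bounds. It needs $O(n^4(\log(n/\varepsilon)+\log\log(4/\gamma)))$ updates, whatever the transition probabilities are. This count disregards the work between updates. In a variant, both the count and that work are polynomial in $n$, $\log(1/\varepsilon)$ and $\log\log(4/\gamma)$. The doubly logarithmic term is necessary for deterministic algorithms that see the game only through its Bellman operator.

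## 1 Introduction

**Stochastic games** model systems that are steered by two opponents and by chance. In a reachability game, Maximizer wants to visit a goal state and Minimizer wants to prevent this. Simple stochastic games (SSGs) [9] are the finite, turn-based case. Other applications call for simultaneous moves, for infinitely many actions, as in robust Markov decision processes (MDPs), or for recursive calls [12].

**Algorithms** for these games are often based on value iteration (VI), which approaches the value from below without revealing its error. Sound stopping criteria were found for MDPs [6,16], then for SSGs [18], and later for finite concurrent games [15]. They iterate an upper bound as well, and must keep it from getting stuck in end components (ECs). In games this is done by *deflating* the bound inside the ECs.

Optimistic VI [17] instead guesses an upper bound close to the lower one and tries to verify it. Azeem et al. [1, Theorem 1] proved that OVI, with deflating added to its verification phase, terminates on every SSG with bounds at distance at most $\varepsilon$. The theorem does not say when this happens. In fact, verification can take arbitrarily long on a four-state MDP whose lower bound is accurate after one step (Example 1).

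**Our contribution.** We strengthen this theorem in two ways. Neither algorithm computes ECs, and both can run with access to the Bellman operator alone.

*First algorithm.* We keep the iteration from below and change the guess. Nearly equal entries of the lower bound are made equal, and a fixed concave quadratic is applied to the result. The verification phase then shrinks to a single update. Our bound on the stopping time involves only the error of the lower bound and the spacing of the values.

*Second algorithm.* With infinitely many actions, VI itself can converge arbitrarily slowly (Example 2). We therefore guess the lower bound too, and verify it with $n$ updates. A search over rounded guesses finds both bounds. Its cost depends on no horizon, discount factor or smallest probability.

**Our contribution** in brief, with $\gamma$ as in the abstract:

- A single-check OVI that succeeds at accuracy $\varepsilon\gamma^2/16$, for arbitrary action sets and single-exit recursion (Section 3).
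- A two-sided OVI for games without recursion that uses $O(n^4(\log(n/\varepsilon)+\log\log(4/\gamma)))$ updates (Section 4).
- Lower bounds. The accuracy $\varepsilon\gamma^2$ is optimal up to a constant for a guess computed from the lower bound alone. The term $\log\log(4/\gamma)$ is optimal for deterministic algorithms that only evaluate the Bellman operator (Section 5).

**Related work.** The closest results are those of Asadi and Chatterjee [2] and of Asadi, Chatterjee, Ibsen-Jensen and Totzke [3]. The latter approximate finite rational concurrent games in polynomial time. They build on a search procedure of OpenAI, which also solves SSGs in polynomial time; see [3,14]. We do not improve these bit-complexity results. Their route to reachability needs a sufficiently small stopping probability, which they derive from the finite description of the game. No such bound exists for our class of games.

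The idea that concave and convex functions of the value give certificates is from [2, Section 6] and [3, Section 4]. There it is applied to the exact discounted value, to prove that short certificates exist. Our Lemma 5 adapts their rounding of gaps. We add a way to obtain a certificate from an inexact vector, a lower test that needs no discounting, and a reduction that makes the search return the certificates themselves.

Strictly improving lower bounds go back to Everett [13]. The argument of Lemma 4(b) is akin to the removal of vicious cycles in [4]. Lemma 8 follows the elimination method of Chen, Li and Yannakakis [8] and, like the search described in [3], chooses its queries by minimizing a convex loss.

Among other stopping criteria, widest paths [19] avoid ECs in finite turn-based games, and robust MDPs with general uncertainty sets are treated in [21]. Different forms of guessing appear in [5,7]. For recursion without players, certified bounds are computed in [11], and the OVI of [20] handles several exits under a non-singularity assumption.

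## 2 Preliminaries

### 2.1 Stochastic games

Vectors are compared pointwise, and a number is added to a vector in every coordinate. We write $\mathbf 1_C$ for the indicator of a set $C$. Logarithms have base 2. The precision $\varepsilon\le 1/2$ is a power of two.

**Definition 1 (Game).** A game has a finite set $S$ of $n\ge3$ states. These include two *terminals*, the goal $\mathsf f$ and a sink $\mathsf z$, and the other states form $S^?$. Each state $s$ has arbitrary non-empty action sets $\mathsf{Av}_\Box(s)$ for Maximizer and $\mathsf{Av}_\bigcirc(s)$ for Minimizer. Each pair of actions determines a distribution $\delta(s,a,b)$ on the set $S\cup S^2$ of *outcomes*. The only outcome of a terminal is that terminal. The game is *recursive* if some outcome in $S^2$ has positive probability.

The outcome $(t,t')$ calls $t$ and continues with $t'$ once the call has reached $\mathsf f$. Accordingly, we extend each vector $x$ on $S$ to outcomes by $x(t,t')=x(t)x(t')$.

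An SSG is a non-recursive game with finite action sets in which only one player has a choice at each state. Its goal states are merged into $\mathsf f$. A finite concurrent game is obtained by taking mixed actions as the actions. In a robust MDP, an action of Minimizer selects a distribution from each uncertainty set of the state.

### 2.2 Value iteration and inductive bounds

The Bellman operator is

$$\mathcal B(x)(s)=\sup_{a\in\mathsf{Av}_\Box(s)}\ \inf_{b\in\mathsf{Av}_\bigcirc(s)}\ \sum_{o}\delta(s,a,b)(o)\,x(o).$$

A *Bellman update* is one exact evaluation of $\mathcal B$. The operator is monotone and Lipschitz continuous on $[0,1]^S$. Hence the iterates of $L_0=\mathbf 1_{\{\mathsf f\}}$ increase to a fixpoint

$$V=\lim_{i\to\infty}\mathcal B^i(L_0).$$

We take this as the definition of the *value*. It agrees with the usual value of SSGs [9], of finite concurrent games [10], and of termination in single-exit recursive concurrent games [12]. The *gap* of the game is

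$$\gamma=\min\{|V(s)-V(t)| : s,t\in S,\ V(s)\ne V(t)\}\in(0,1].$$

Our algorithms are not given $\gamma$.

**Definition 2 (Inductive vector).** A vector $U\in[0,1]^S$ is *inductive* if $U(\mathsf f)=1$ and $\mathcal B(U)\le U$.

An inductive $U$ dominates every $\mathcal B^i(L_0)$, so $V\le U$.

For non-recursive games we use $\mathcal B$ on all of $\mathbb R^S$. There it is monotone and satisfies

$$\mathcal B(\lambda x+c)=\lambda\mathcal B(x)+c\qquad(\lambda\ge0,\ c\in\mathbb R).\tag{1}$$

## 3 Optimistic Value Iteration with a Single Check

The algorithm of [1] guesses $U=L+\varepsilon$ wherever $L$ is positive. It then lowers $U$ by updates and deflating until $U$ passes the check. The next example shows the weakness of this guess.

**Example 1.** Let $0<p<1$ and $\eta=\varepsilon/64$. Consider two Maximizer states, each with a fast and a slow action.

- At $t$, the fast action goes to $\mathsf f$ and $\mathsf z$ with probability $1/2$ each. The slow action goes to them with probability $p/2$ each and otherwise stays.
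- At $s$, the fast action goes to $\mathsf f$ with probability $1/2-\eta$ and otherwise to $\mathsf z$. The slow action goes to $t$ with probability $p$ and otherwise stays.

Both states have value $1/2$, and neither lies in an EC. After $i\ge1$ updates from $L_0$ we have $L(t)=1/2$ and $L(s)=1/2-\eta(1-p)^{i-1}$.

After $j$ verification steps from the guess $L+\varepsilon$, we still have $U(t)\ge1/2+\varepsilon(1-p)^j$. The check at $s$ requires $U(t)\le U(s)\le L(s)+\varepsilon$. If it succeeds within $N$ updates in total, then $(\varepsilon+\eta)(1-p)^N\le\varepsilon$. Thus $N\ge1/(65p)$, however the phases are scheduled. Algorithm 1 below stops within two iterations, for every $p$. △

Our guess has two steps. The first restores the equalities that hold in $V$.

Call an undirected graph $E$ on $S$ *admissible* if it joins each $s$ to every other state occurring in a possible outcome of $s$, and joins $\mathsf f$ to every other state occurring in a possible pair. The complete graph is admissible and requires no knowledge of the game. Let $\gamma_E$ be the least non-zero difference of $V$ along an edge, or $1$ if there is none. Then $\gamma_E\ge\gamma$.

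Given a threshold $\theta$, keep the edges $\{s,t\}$ with $|L(s)-L(t)|\le\theta$. Let $\mathsf{flat}_\theta(L)(s)$ be the maximum of $L$ on the resulting connected component of $s$.

The second step applies the function

$$\Phi(x)=x+(1-x)\Big(\frac{\varepsilon}{2}+\frac{\varepsilon x}{16}\Big).$$

Transitions between states of equal value are handled exactly by the first step. On all other transitions, the curvature of $\Phi$ absorbs the error of $L$.

Since $\gamma_E$ is unknown, we cycle through thresholds. For $i=2^a(2b+1)$, put $j(i)=2^a+(b\bmod 2^a)$.

**Algorithm 1.** Single-check OVI.

*Input:* a game, an admissible graph $E$, a vector $L$ with $L_0\le L\le V$, and $\varepsilon$.

For $i=1,2,\dots$:

1. $L\gets\mathcal B(L)$.
2. $U\gets\Phi\circ\mathsf{flat}_\theta(L)$, where $\theta=2^{-j(i)}$.
3. If $\mathcal B(U)\le U$ and $U\le L+\varepsilon$, return $(L,U)$.

**Theorem 1.** *On every game, recursive or not, Algorithm 1 terminates and returns $L\le V\le U\le L+\varepsilon$ with $U$ inductive. Let $T\ge1$ be the first iteration from which on $V-L\le\varepsilon\gamma_E^2/16$ holds after Step 1. Then the number of iterations is at most*

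$$T+2\lceil\log(2/\gamma_E)\rceil^2 .$$

*An iteration takes two Bellman updates and $O(n+|E|)$ further arithmetic operations. For the complete graph, $O(n\log n)$ further operations suffice.*

The proof is in Appendix A. On SSGs this gives the absolute-error guarantee of [1, Theorem 1] without deflating and with an explicit stopping time. We do not claim that Algorithm 1 is faster on every SSG, since $\gamma_E$ can be tiny. The next algorithm is far less sensitive to small gaps.

## 4 Two-Sided Optimistic Value Iteration

In this section the game is non-recursive. Algorithm 1 waits for VI, and this wait cannot be bounded in terms of $n$, $\varepsilon$ and $\gamma$.

**Example 2.** A Maximizer state $s$ has actions $1,2,\dots$. Action $a$ leaves $s$ with probability $p_a$, where $p_1>p_2>\dots>0$. On leaving, it goes to $\mathsf f$ with probability $1-1/a$ and otherwise to $\mathsf z$. Then $V(s)=1$ and $\gamma=1$. By induction on $i$,

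$$\mathcal B^i(L_0)(s)\le1-1/a+i\,p_{a+1}\qquad\text{for every }a.$$

So the choice of the $p_a$ can make VI as slow as we like. △

To verify a guessed lower bound, we use

$$\mathcal G(x)=\max(x,\mathcal B(x)),\qquad \mathcal H=\mathcal G^n .$$

Both operators are monotone, fix $V$ and satisfy (1). Call $L\in[0,1]^S$ *rising* if $L(\mathsf z)=0$ and $\mathcal H(L)(s)>L(s)$ for every $s\in S^?$ with $L(s)>0$. Every rising vector is a lower bound on $V$ (Lemma 4).

To make the search space small, we round the *differences* between entries. Let $\mathbb F_k$ consist of the integers $\pm m2^e$ with $0\le m<2^k$ and $e\ge0$. For an integer $d$, let $\lceil d\rceil_k$ be the least element of $\mathbb F_k$ that is at least $d$. This rounding is monotone, preserves signs, and satisfies

$$d\le\lceil d\rceil_k\le d+2^{1-k}|d|.\tag{2}$$

We apply it to vectors pointwise.

Let $M=2^J$. We define two systems of tests for vectors $y\in\mathbb Z^S$ whose terminal entries are fixed:

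| System | $y(\mathsf f)$ | $y(\mathsf z)$ | Test $\pi_s(d)$ | Bound represented |
|---|---|---|---|---|
| upper | $M$ | $0$ | $\mathcal B(d)(s)\le0$ | $y/M$ |
| lower | $0$ | $M$ | $\mathcal H(-d)(s)>0$ | $1-y/M$ |

The vector $y$ *passes at* $s\in S^?$ if

$$y(s)\ge M,\qquad\text{or}\qquad y(s)\ge0\ \text{ and }\ \pi_s\big(\lceil y-y(s)\rceil_k\big).$$

It is a *solution* if it passes at every $s\in S^?$. Appendix B shows that each system has a least solution, and gives two procedures that find it.

**Algorithm 2.** Two-sided OVI.

*Input:* a non-recursive game and $\varepsilon$.

1. $k\gets\lceil\log(64n/\varepsilon)\rceil$ and $J\gets2^k$.
2. For $M=2^J$, find the least solutions $u$ of the upper system and $u'$ of the lower system.
3. $U\gets u/M$ and $L\gets1-u'/M$.
4. If $U\le L+\varepsilon$, return $(L,U)$. Otherwise set $J\gets J^2$ and go to Step 2.

**Theorem 2.** *On every non-recursive game, Algorithm 2 terminates and returns $L\le V\le U\le L+\varepsilon$, with $L$ rising and $U$ inductive. It accesses the game only through $\mathcal B$. Step 2 can be implemented to achieve either of the following.*

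*(a) The total number of Bellman updates is $O\big(n^4(\log(n/\varepsilon)+\log\log(4/\gamma))\big)$.*

*(b) The number of Bellman updates and the remaining running time are both polynomial in $n$, $\log(1/\varepsilon)$ and $\log\log(4/\gamma)$.*

In (a), we claim no efficient bound on the work between updates. In (b), guesses and output are written as sums of signed powers of two with binary exponents. The pointwise maximum in $\mathcal G$ and the sign test on a result count as part of the update. Part (a) is proved from scratch, while (b) uses [3, Theorem 2.5].

## 5 Lower Bounds

Both theorems involve the gap. The following result, proved in Appendix C, shows in which sense their dependence on it is optimal.

**Theorem 3.**

*(a) Let $\varepsilon\le1/8$ and $g=1/(2m)$, where $m\ge2$ is even. There are a vector $L$ and finitely many Markov chains on the same states, each with gap at least $g$ and with $0\le V-L\le32\varepsilon g^2$, such that no $U\le L+\varepsilon$ is inductive in all of them.*

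*(b) Consider a deterministic algorithm that accesses the game only through $\mathcal B$ and returns $L\le V\le U\le L+1/3$ on all finite MDPs with four states. For every $q\ge0$, it makes more than $q$ Bellman updates on some such MDP with gap at least $16^{-2\cdot3^q}$.*

By (a), a guess computed from $L$, $\varepsilon$ and a bound on the gap can improve the accuracy required in Theorem 1 by at most a constant factor. Part (b) gives the lower bound $\Omega(\log\log(1/\gamma))$, which matches Theorem 2(a) for four states and fixed $\varepsilon\le1/4$.

## 6 Conclusion

OVI needs neither deflating nor finite action sets. With a flattened and concave guess, one update suffices for verification, also under single-exit recursion. Without recursion, guessing both bounds makes the number of updates depend on the game only through $n$ and $\log\log(4/\gamma)$.

Our bounds assume exact updates, and we have not evaluated the algorithms experimentally. The optimal dependence on $n$ in Theorem 2 is left open.

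## A Proof of Theorem 1

We derive the theorem from Lemma 3 and then prove the lemmas. Put $\beta=\varepsilon/16$, $\eta=\beta\gamma_E^2$ and $j^*=\lceil\log(2/\gamma_E)\rceil$.

**Correctness.** By monotonicity, $\mathcal B^i(L_0)\le L\le V$ in iteration $i$. In particular $L(\mathsf f)=1$. So every guess lies in $[0,1]^S$ and has $U(\mathsf f)=1$. A returned $U$ is therefore inductive, which gives $V\le U$. Step 3 checks that $U\le L+\varepsilon$.

**Termination.** The same inequalities show that $L$ converges to $V$, so $T$ is finite. By Lemma 3, Step 3 succeeds in any iteration $i\ge T$ with $j(i)=j^*$.

Write $j^*=2^a+r$ with $0\le r<2^a$. Then $j(i)=j^*$ whenever $i\equiv2^a(2r+1)\pmod{2^{2a+1}}$. Since $2^{2a+1}\le2(j^*)^2$, the bound on the number of iterations follows.

Flattening is a search for connected components. For the complete graph, it suffices to sort $L$ and cut at consecutive differences larger than $\theta$. ∎

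**Lemma 1.** *For all $x,y\in[0,1]$:*

*(a) $x\le\Phi(x)\le\min(1,x+\varepsilon/2)$ and $0\le\Phi'(x)\le1$.*

*(b) $\Phi(y)=\Phi(x)+\Phi'(x)(y-x)-\beta(y-x)^2$.*

*(c) $\Phi(x)\Phi(y)\le\Phi(xy)-\beta(1-x)(1-y)$.*

*Proof.* Put $\alpha=\varepsilon/2$. We have $\Phi(x)-x=(1-x)(\alpha+\beta x)$ and $\Phi'(x)=1-\alpha+\beta-2\beta x$. Together with $\beta\le\alpha$ and $\alpha+\beta\le1$, this gives (a). Part (b) is the Taylor expansion of the quadratic $\Phi$.

For (c), put $c=1-\alpha-\beta$ and $\chi(p)=1-\Phi(1-p)=cp+\beta p^2$. Let $p=1-x$, $q=1-y$ and $r=1-xy=p+q-pq$. Using $r^2\le(p+q)^2$, we get

$$\begin{aligned}
\Phi(xy)-\Phi(x)\Phi(y)&=\chi(p)+\chi(q)-\chi(r)-\chi(p)\chi(q)\\
&\ge pq\,\big(c-2\beta-(c+\beta)^2\big)\\
&=pq\,(\alpha-\alpha^2-3\beta).
\end{aligned}$$

Finally, $\alpha-\alpha^2\ge\alpha/2=4\beta$. ∎

**Lemma 2.** *Let $W\in[0,1]^S$ satisfy $W(\mathsf f)=1$ and $V-\eta\le W\le V$. Suppose that $W(s)=W(t)$ for every edge $\{s,t\}\in E$ with $V(s)=V(t)$. Then $U=\Phi\circ W$ is inductive.*

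*Proof.* By Lemma 1(a), we have $U\in[0,1]^S$, $U(\mathsf f)=1$ and

$$\Phi\circ V-\eta\le U\le\Phi\circ V.$$

Fix $s$ and put $\lambda=\Phi'(V(s))\ge0$. We claim that every possible outcome $o$ of $s$ satisfies

$$U(o)-U(s)\le\lambda\,(V(o)-V(s)).\tag{3}$$

First let $o=t$ be a state. If $V(t)=V(s)$, both sides vanish. Otherwise $|V(t)-V(s)|\ge\gamma_E$, and Lemma 1(b) gives

$$U(t)-U(s)\le\Phi(V(t))-\Phi(V(s))+\eta\le\lambda(V(t)-V(s))-\beta\gamma_E^2+\eta .$$

This is (3), since $\eta=\beta\gamma_E^2$. The argument applies to every $t$ that is equal or adjacent to $s$.

Now let $o=(t,t')$. If $V(t')=1$, then $V(o)=V(t)$ and $U(o)\le U(t)$, so the previous case applies. The case $V(t)=1$ is symmetric. Otherwise the edges to $\mathsf f$ give $V(t),V(t')\le1-\gamma_E$. Lemma 1(c) then yields $U(o)\le\Phi(V(o))-\eta$. Hence

$$U(o)-U(s)\le\Phi(V(o))-\Phi(V(s))\le\lambda(V(o)-V(s)).$$

Average (3) with respect to $\delta(s,a,b)$, then take the infimum over $b$ and the supremum over $a$. Since $\lambda\ge0$ does not depend on the actions,

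$$\mathcal B(U)(s)-U(s)\le\lambda\big(\mathcal B(V)(s)-V(s)\big)=0.\qquad∎$$

**Lemma 3.** *If $V-L\le\eta$ after Step 1 and $\theta=2^{-j^*}$, then Step 3 succeeds.*

*Proof.* We have $\eta\le\gamma_E/16$ and $\gamma_E/4<\theta\le\gamma_E/2$. Along an edge whose ends have equal value, $L$ differs by at most $\eta\le\theta$. Along any other edge, it differs by at least $\gamma_E-\eta>\theta$.

So exactly the edges of the first kind are kept, and $V$ is constant on each component. Therefore $W=\mathsf{flat}_\theta(L)$ satisfies $L\le W\le V$ and the hypotheses of Lemma 2. Thus $U$ is inductive. Moreover, $U\le W+\varepsilon/2\le L+\eta+\varepsilon/2\le L+\varepsilon$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2

**Correctness.** By Lemma 6, the least solutions exist and have entries in $[0,M]$. So $L,U\in[0,1]^S$, and both agree with $V$ at the terminals. Let $s\in S^?$.

If $U(s)=1$, then $\mathcal B(U)(s)\le U(s)$ trivially. Otherwise the upper test holds at $s$. By (1), (2) and monotonicity,

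$$M\big(\mathcal B(U)(s)-U(s)\big)\le\mathcal B\big(\lceil u-u(s)\rceil_k\big)(s)\le0 .$$

Hence $U$ is inductive. Likewise, if $L(s)>0$, then the lower test holds at $s$, and

$$M\big(\mathcal H(L)(s)-L(s)\big)\ge\mathcal H\big(-\lceil u'-u'(s)\rceil_k\big)(s)>0 .$$

Hence $L$ is rising, and $L\le V$ by Lemma 4(a).

**Termination.** Suppose that $M\ge16n/(\varepsilon\gamma)$. We show that Step 4 returns.

Let $y$ be given by Lemma 5 for $X=V$. For $s\in S^?$, the vector $d=\lceil y-y(s)\rceil_k$ is at most $\lambda(V-V(s))$. So $\mathcal B(d)(s)\le0$ by (1). Thus $y$ solves the upper system, and $U\le y/M\le V+\varepsilon/2$.

Next let $y$ be given by Lemma 5 for $X=1-V$, and let $s\in S^?$. If $V(s)=0$, then $y(s)\ge M$, so $y$ passes at $s$.

If $V(s)>0$, then $d=\lceil y-y(s)\rceil_k$ satisfies $-d\ge\lambda(V-V(s))$, strictly on the set $D$ of Lemma 4. So $-d\ge\lambda(V+\tau\mathbf 1_D-V(s))$ for some $\tau>0$. Lemma 4(b) gives

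$$\mathcal H(-d)(s)\ge\lambda\big(\mathcal H(V+\tau\mathbf 1_D)(s)-V(s)\big)>0 .$$

Thus $y$ solves the lower system, and $L\ge1-y/M\ge V-\varepsilon/2$. Altogether $U\le L+\varepsilon$.

**Cost.** The number $\log J$ starts at $k$ and doubles in each round. The algorithm stops at the latest when $J\ge\log(16n/(\varepsilon\gamma))$. So the sum of $\log J$ over all rounds is $O(\log(n/\varepsilon)+\log\log(4/\gamma))$. Parts (a) and (b) now follow from Lemmas 8 and 9, respectively. ∎

### B.2 Certificates close to the value

**Lemma 4.** *Let $D=\{\mathsf f\}\cup\{s: V(s)=0\}$.*

*(a) Every rising vector $L$ satisfies $L\le V$.*

*(b) For every $\tau>0$ and every $s\in S$, we have $\mathcal H(V+\tau\mathbf 1_D)(s)>V(s)$.*

*Proof.* (a) Suppose that $\Delta=\max(L-V)$ is positive and attained at $s$. Then $s\in S^?$ and $L(s)>0$. But $\mathcal H(L)(s)\le\mathcal H(V+\Delta)(s)=V(s)+\Delta=L(s)$, a contradiction.

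(b) The vectors $x_i=\mathcal G^i(V+\tau\mathbf 1_D)$ are non-decreasing in $i$ and at least $V$. So the sets $C_i=\{s:x_i(s)=V(s)\}$ are nested and avoid $D$. It suffices to show that they shrink strictly until they are empty.

Suppose that $C_i=C_{i+1}=C\neq\emptyset$. Choose $c>0$ such that $c\le V$ on $C$ and $c\le x_i-V$ outside $C$. Put $W=V-c\mathbf 1_C$. Then $W\in[0,1]^S$, $W(\mathsf f)=1$ and $W\le x_i-c$. For $s\in C$,

$$\mathcal B(W)(s)\le\mathcal B(x_i)(s)-c\le x_{i+1}(s)-c=W(s).$$

For $s\notin C$, we have $\mathcal B(W)(s)\le\mathcal B(V)(s)=W(s)$. So $W$ is inductive, although it is smaller than $V$ on $C$. This is impossible. ∎

The next lemma uses the graded slopes of [2,3].

**Lemma 5.** *Let $X$ be $V$ or $1-V$, and let $M\ge16n/(\varepsilon\gamma)$. There is a vector $y\in\mathbb Z^S$ with $y=MX$ at the terminals and $MX\le y\le M(X+\varepsilon/2)$ that has the following property. For every $s\in S^?$ there is a $\lambda>0$ such that*

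$$\lceil y(t)-y(s)\rceil_k\le\lambda\,(X(t)-X(s))\qquad\text{for all }t\in S.$$

*The inequality is strict if $X(t)\ne X(s)$ or $t$ is a terminal.*

*Proof.* Let $0=v_0<\dots<v_m=1$ be the distinct entries of $X$, so $m\le n-1$. Put $g_j=v_j-v_{j-1}\ge\gamma$ and $\kappa=\varepsilon/(4n)$. Define

$$d_j=\lfloor(1-j\kappa)Mg_j\rfloor,\qquad \sigma_j=\frac{d_j}{Mg_j},\qquad w_i=M-\sum_{j>i}d_j .$$

Since $Mg_j\ge4/\kappa$, we have

$$1-(j+\tfrac14)\kappa\le\sigma_j\le1-j\kappa .$$

Consequently $w_i-Mv_i=\sum_{j>i}(1-\sigma_j)Mg_j$ lies in $[0,\varepsilon M/4]$.

For $s\in S^?$ with $X(s)=v_i$, put $y(s)=w_i+1$. At the terminals, put $y=MX$. The bounds on $y$ hold because $1\le\varepsilon M/4$.

Fix such an $s$. Put $\mu=1-(i+\frac12)\kappa>0$ and $\lambda=\mu M$. Let $X(t)=v_l$. Then $y(t)-y(s)\le w_l-w_i$, strictly if $t$ is a terminal. Since rounding preserves signs, this settles the case $l=i$.

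For $l\ne i$, write $w_l-w_i=\sigma M(v_l-v_i)$. Here $\sigma\in(0,1]$ is a weighted average of the slopes $\sigma_j$ between $v_i$ and $v_l$. Thus $\sigma\le\mu-\kappa/2$ if $l>i$, and $\sigma\ge\mu+\kappa/4$ if $l<i$. The choice of $k$ gives $2^{1-k}\le\kappa/8$. In both cases, (2) yields

$$\lceil y(t)-y(s)\rceil_k\le\sigma M(v_l-v_i)+\tfrac{\kappa}{8}M|v_l-v_i|<\lambda(v_l-v_i).\qquad∎$$

### B.3 Finding the least solution

Fix one of the two systems. We identify its vectors with their restrictions to $S^?$, and take all maxima over $S^?$.

Each test is downward closed: $\pi_s(d)$ and $d'\le d$ imply $\pi_s(d')$. This gives the following property for every integer $\Delta\ge0$:

> (∗) If $y$ passes at $s$, $y'\le y+\Delta$ and $y'(s)=y(s)+\Delta$, then $y'$ passes at $s$.

Indeed, $y'(s)\ge y(s)$, and $y'-y'(s)\le y-y(s)$ holds in all coordinates, including the terminals.

Call a state *anchored* in $y$ if some sequence of states leads from it to a terminal such that all consecutive differences of $y$ lie in $\mathbb F_k$. The terminals themselves are anchored.

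**Lemma 6.** *There is a least solution $u$. Its entries lie in $[0,M]$, and every state is anchored in $u$.*

*Proof.* The constant vector $M$ is a solution, and all solutions are non-negative. By (∗) with $\Delta=0$, solutions are closed under pointwise minimum. Hence $u$ exists and has entries in $[0,M]$.

Let $C$ be the set of states that are not anchored in $u$. For $s\in C$ and $t\in S\setminus C$, the integer $d=u(t)-u(s)$ is not in $\mathbb F_k$. Therefore $\lceil d+1\rceil_k=\lceil d\rceil_k$.

So at every $s\in C$, the vectors $u$ and $u-\mathbf 1_C$ have the same rounded differences. These determine whether a vector $y$ passes, because their signs at the terminals also decide the conditions $y(s)\ge0$ and $y(s)\ge M$. Hence $u-\mathbf 1_C$ passes on $C$. It passes elsewhere by (∗). Minimality of $u$ gives $C=\emptyset$. ∎

We locate $u$ by querying labels of integer vectors $p$. Starting from $p$, perform $|S^?|$ rounds. In each round, raise by one all coordinates at which the current vector fails and which have not been raised before. Call the result $p^+$. Give the label $+1$ to the raised states and $-1$ to the others.

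The vector $p^+$ passes at every state labelled $-1$, because either some round changed nothing or all states were raised. One query takes at most $n^2$ tests, hence at most $n^3$ Bellman updates.

Say that an integer vector $c$ *fits* the labels of $p$ if both of the following hold.

- (F1) Every $s$ with $(p-c)(s)=\max(p-c)\ge0$ has label $-1$.
- (F2) Every $s$ with $(c-p)(s)=\max(c-p)\ge1$ has label $+1$.

**Lemma 7.** *The least solution $u$ fits the labels of every $p$. If $u-1\le p\le u$, then $p^+=u$.*

*Proof.* Suppose that $p\le u+\Delta$ for an integer $\Delta\ge0$. This inequality survives each round, since by (∗) the current vector passes wherever equality holds. So $p^+\le u+\Delta$. Taking $\Delta=\max(p-u)$ proves (F1).

For (F2), let $\max(u-p)=\Delta+1\ge1$. Let $C$ be the set of maximizers labelled $-1$. Then $u-\mathbf 1_C\le p^++\Delta$, with equality on $C$. Since $p^+$ passes on $C$, so does $u-\mathbf 1_C$, by (∗). It passes outside $C$ by (∗) applied to $u$. Minimality of $u$ gives $C=\emptyset$.

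Finally, let $u-1\le p\le u$. The first paragraph with $\Delta=0$ gives $p^+\le u$. By (F2), every coordinate with $p(s)=u(s)-1$ is raised. ∎

**Lemma 8.** *The least solution can be found with $O(n^4\log J)$ Bellman updates.*

*Proof.* Start with the pool $\mathcal C$ of all integer vectors with entries in $[0,M]$ in which every state is anchored. It contains $u$.

Such a vector is determined by a forest rooted at the terminals, whose edges carry elements of $\mathbb F_k\cap[-M,M]$. Hence $|\mathcal C|\le(n\,2^{k+1}(J+1))^n$. Since $\log n\le k\le\log J$, we have $\log|\mathcal C|=O(n\log J)$.

For $c\in\mathcal C$, define

$$A_c(p)=\max\big(0,\max(p-c)\big),\qquad B_c(p)=\max\big(0,\max(c-p)\big).$$

Choose an integer vector $p$ that minimizes $\sum_{c\in\mathcal C}(2A_c(p)+B_c(p))$. Clipping to $[0,M]$ increases no term, so a finite search finds one. Query $p$ and discard the vectors that do not fit. By Lemma 7, $u$ stays. Let $r$ be the number of discarded vectors.

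First compare $p$ with $p-1$. The term of $c$ drops by at least one if $A_c(p)\ge1$, and grows by at most one otherwise. By minimality, at least half of the pool has $A_c(p)=0$, that is, $c\ge p$. Therefore at least $|\mathcal C|/2-1$ vectors have $B_c(p)\ge1$.

Now compare $p$ with $p^+$. No $B_c$ grows. If $c$ fits, then $A_c$ does not grow, by (F1), and a positive $B_c$ drops by one, by (F2). The term of a discarded vector grows by at most two. By minimality,

$$0\le2r-\big(|\mathcal C|/2-1-r\big).$$

So $r\ge(|\mathcal C|-2)/6$, which is at least $|\mathcal C|/18$ while $|\mathcal C|\ge3$.

After $O(n\log J)$ repetitions, at most two vectors remain. Test them at all states and return the least one that is a solution. ∎

For the polynomial-time variant we use the following result. An integer is *$(J,K)$-sparse* if it is a sum of at most $K$ terms $\pm2^e$ with $0\le e\le J$. Given $\Lambda:\mathbb Z^N\to\{-1,1\}^N$, a pair $(h,b)\in\{-1,1\}\times\mathbb Z^N$ is *consistent* if, for all $p$ and $i$,

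$$h(b_i-p_i)=\max_j h(b_j-p_j)\ge0\quad\text{implies}\quad\Lambda_i(p)=h .$$

**Sparse search** [3, Theorem 2.5]. *There is a deterministic algorithm that, given $N,K\ge1$, $J\ge0$ and query access to $\Lambda$, returns a vector $p\in\mathbb Z^N$ with $h(b-p)\le0$ for every consistent pair $(h,b)$ whose entries $b_i$ are $(J,K)$-sparse. Queries and output are written as sums of signed powers of two with binary exponents. Their lengths, the number of queries, and the running time apart from answering queries are polynomial in $N$, $K$ and $\log(J+2)$.*

**Lemma 9.** *The least solution can be found with a number of Bellman updates and a remaining running time that are polynomial in $n$ and $\log J$.*

*Proof.* Use our labels as $\Lambda$, and put $K=nk+2$. Recall that $k\le\log J$. By Lemma 6, the entries of $u$ and $u-1$ are $(J,K)$-sparse. Conditions (F1) and (F2) for $u$ say exactly that $(-1,u)$ and $(1,u-1)$ are consistent. So the search returns a $p$ with $u-1\le p\le u$, and $p^+=u$ by Lemma 7.

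Sums of signed powers of two can be added and compared in polynomial time [3, Section 2]. The rounded differences needed for a label query are found by binary search over exponent and mantissa, using such comparisons. ∎

## C Proof of Theorem 3

**Part (a).** Take states $s_0=\mathsf z,s_1,\dots,s_m=\mathsf f$. Put $L(s_i)=i/m$ and $b=8\varepsilon/m\le1/2$.

For $0<i<m$, define a chain $G_i$. The state $s_i$ moves to $s_{i+1}$ with probability $(1+b)/2$ and otherwise to $s_{i-1}$. Every other non-terminal state $s_j$ moves to $\mathsf f$ with probability $j/m$ and otherwise to $\mathsf z$.

The value of $G_i$ equals $L$, except that at $s_i$ it is larger by $b/m=32\varepsilon g^2\le g$. Consecutive entries of $L$ differ by $2g$, so the gap of $G_i$ is at least $g$.

Suppose that $U$ is inductive in every $G_i$. Then it is inductive for the random walk that moves up with probability $(1+b)/2$ at every non-terminal state. Put $\rho=(1-b)/(1+b)\le e^{-2b}$. Then $\rho^{m/2}\le e^{-8\varepsilon}\le1/(1+8\varepsilon)$. The gambler's ruin formula gives

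$$U(s_{m/2})\ge\frac1{1+\rho^{m/2}}\ge\frac12+\frac{2\varepsilon}{1+4\varepsilon}>L(s_{m/2})+\varepsilon.\qquad∎$$

**Part (b).** We use Maximizer states $s$ and $t$ besides the terminals. Each has an action that stays surely. For parameters $0<g,h\le1/4$ and a weight $0<w\le1/2$, we may add the following actions, which stay with the remaining probability.

- A $g$-action at $s$ goes to $\mathsf f$ with probability $wg$ and to $t$ with probability $w$.
- An $h$-action at $t$ goes to $\mathsf z$ with probability $wh$ and to $s$ with probability $w$.

Playing one action of each kind reaches $\mathsf f$ from $t$ and from $s$ with the respective probabilities

$$\frac{g}{g+h+gh}\qquad\text{and}\qquad\frac{g+gh}{g+h+gh}.\tag{4}$$

These do not depend on the weights. They increase in $g$ and decrease in $h$. Memoryless deterministic strategies are optimal in finite MDPs, so (4) gives the value when $g$ is the largest and $h$ the smallest parameter present. The gap is then at least $gh$.

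Let $N=2\cdot3^q$. An adversary maintains a run $I$ of consecutive elements of the list $4^{-N},\dots,4^{-1}$, initially the whole list. Its MDP starts with actions for $g=\min I$ and $h=\max I$.

At a query $x$, the expected changes of $x$ under a $g$-action and an $h$-action are

$$w\big[g(x(\mathsf f)-x(s))+x(t)-x(s)\big]\qquad\text{and}\qquad w\big[h(x(\mathsf z)-x(t))+x(s)-x(t)\big].$$

The adversary keeps the following invariant. For each past query $x$ and each of the two states, either the corresponding bracket is non-positive for all parameters in $I$, or the answer had $\mathcal B(x)-x>0$ at that state.

The staying actions ensure $\mathcal B(x)\ge x$. So, by the invariant, adding an action with a parameter in $I$ and a sufficiently small weight changes no past answer.

Now consider a new query. Each bracket is affine in its parameter. Hence $I$ splits into at most three runs, on each of which each bracket is either always positive or never positive. The adversary replaces $I$ by the longest run. It adds actions for $g=\min I$ and $h=\max I$, with weights that preserve the past answers. It then answers according to the resulting MDP. This maintains the invariant.

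Suppose that the algorithm stops after at most $q$ queries. Then $|I|\ge2$. In the current MDP, the largest $g$ is $\min I$ and the smallest $h$ is $\max I$. So $h\ge4g$, and (4) gives $V(t)\le1/5$.

Adding actions for $g=\max I$ and $h=\min I$ with small weights changes no answer, but gives $V(t)\ge2/3$. The algorithm returns the same interval for both MDPs, and no interval of length $1/3$ contains both values. This contradicts its correctness.

Hence the algorithm makes more than $q$ updates on the MDP that the adversary holds after $q$ queries. All parameters of this MDP are at least $4^{-N}$, so its gap is at least $16^{-N}$. ∎
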